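# Directional Convergence of Mirror Flow and the Second Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror flow on separable data is known to converge in direction when the potential has a coercive gradient, its horizon shape is non-degenerate, and the associated max-margin problem has a single solution. We replace all three requirements by one weak curvature condition. For every definable Legendre potential satisfying it, and for every separable dataset, initialisation and exponential-tailed loss, the flow shadows a definable curve and hence converges in direction. The condition is sharp for semialgebraic potentials. We then identify the limit. When the gradient of the potential is bounded, it is governed by a *second horizon function*, which is concave. This explains the non-convex margins of deep diagonal networks. When the potential is at least as curved as the entropy, ties between max-margin solutions are broken by a tilted regularisation path.

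## 1 Introduction

A model that fits its training set in many ways leaves the choice of predictor to the optimiser. On separable classification data this choice is made at infinity: the iterates diverge, and only their direction matters. For gradient descent the direction converges to the $\ell_2$-max-margin classifier (Soudry et al., 2018). Many non-linear parametrisations induce a mirror flow on the predictor, so the same question is of interest for general mirror potentials.

Pesme, Dragomir and Flammarion (2024) addressed it by introducing the horizon function $\phi_\infty$, the gauge of the limiting shape of the sublevel sets of the potential $\phi$. Their theorem gives convergence to the $\phi_\infty$-max-margin classifier. It assumes that this classifier is unique, that the limiting shape is non-degenerate, and that $\phi$ is defined on $\mathbb R^d$ with a coercive gradient.

These assumptions leave out central examples. Entropies live on cones, and their margin problems can have ties. The potentials of diagonal networks of depth $k\ge3$ have bounded gradients. As those authors point out, the horizon function then makes the wrong prediction: it is the $\ell_1$-norm, whereas the limit is stationary for the non-convex $\ell_{2/k}$ problem. They leave restricted domains and non-coercive gradients as open problems.

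The common difficulty is that **the optimality conditions no longer determine the limit**. Convergence cannot be deduced from uniqueness and has to be proved directly. This paper gives such a proof and describes the limit.

### 1.1 Informal statement of the main result

We study the flow $\mathrm d\nabla\phi(\beta_t)=-\nabla L(\beta_t)\,\mathrm dt$. Our curvature condition says roughly that a cap of depth one, cut from the level set of $\phi$ at $\beta$, has radius $O(\|\beta\|^{1-a})$ for some $a>0$. For a sphere, $a=1/2$.

**Theorem 1 (Main result, informal).** *For every definable potential satisfying this condition, $\beta_t/\|\beta_t\|$ converges. There are two regimes.*

- *If $\int_0^\infty L(\beta_t)\,\mathrm dt=\infty$, the limit solves the convex margin problem of $\phi_\infty$, whenever that problem has a finite value.*
- *If $\int_0^\infty L(\beta_t)\,\mathrm dt<\infty$, then $\nabla\phi(\beta_t)$ converges to a vector $v$. The limit is a KKT point of the margin problem of a **concave** function $g_v$, which describes the shape of $\phi-\langle v,\cdot\rangle$ at level $-\infty$.*

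*With $a=0$, directional convergence can fail.*

Section 2 gives the setting and Section 3 the idea of the proof. Formal results are in Section 4, examples in Section 5, and proofs in the Appendix.

### 1.2 Relevance of directional convergence and related work

**Mirror descent in classification.** Sun et al. (2023) treat homogeneous potentials, and Pesme et al. (2024) the setting above. Jacobs and Montúfar (2026) study homogeneous networks, for asymptotically homogeneous potentials with coercive gradients. Their normalisation $\phi^*(\nabla\phi(\beta))$ is the energy that we track. Our dual variables follow the primal-dual view of Ji and Telgarsky (2021).

The $\ell_{2/k}$ conditions for deep diagonal networks come from the homogeneity of the network (Gunasekar et al., 2018; Lyu and Li, 2020), and Moroshko et al. (2020) study the corresponding mirror flow. Ji et al. (2020) compare gradient descent with the regularisation path. In regression, Wind et al. (2023) find an entropic selection among $\ell_1$ minimisers.

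**Convergence in tame geometry.** Ji and Telgarsky (2020) prove directional convergence for definable homogeneous networks. Do, Jentzen and Kuckuck (2026a,b) prove it, together with non-oscillation, for all definable Euclidean gradient flows, and for metrics that extend regularly to infinity after inversion and rescaling.

For a separable potential $\sum_j\varphi(\beta_j)$, the coordinates $\int\sqrt{\varphi''}$ make mirror flow Euclidean, and they are definable in a larger structure (Speissegger, 1999). So for separable potentials and definable losses, the existence of a limit follows from their work. A general Hessian metric has no such coordinates and need not extend to infinity. Our theorem covers non-separable potentials, including matrix ones, and the loss need not be definable.

Selecting extremal points on level sets is a classical device (Kurdyka, 1998; Daniilidis and Drusvyatskiy, 2017), and Do et al. (2026a) also compare energies in a plane. Here we combine these ideas with the monotonicity of the dual weights.

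### 1.3 Notations

The norm $\|\cdot\|$ is Euclidean, $\Delta_n$ is the simplex, and
$$D_\phi(\beta',\beta)=\phi(\beta')-\phi(\beta)-\langle\nabla\phi(\beta),\beta'-\beta\rangle .$$
*Definable* refers to a fixed o-minimal expansion of the real field, with real parameters (van den Dries, 1998). Semialgebraic functions are definable, and the structure can be chosen to contain $\exp$ and $\log$. Constants $C$ may change from line to line.

## 2 Problem set-up

Given data $(x_i,y_i)_{i\in[n]}$, let $Z$ be the matrix with rows $z_i=y_ix_i$. The risk, the margin and the vector of slacks are
$$L(\beta)=\sum_i\ell(\langle z_i,\beta\rangle),\qquad M(\beta)=\min_i\langle z_i,\beta\rangle,\qquad s(\beta)=Z\beta-M(\beta)\mathbf 1\ge0 .$$
We consider the flow
$$\mathrm d\nabla\phi(\beta_t)=-\nabla L(\beta_t)\,\mathrm dt \tag{MF}$$
from an arbitrary $\beta_0$ in the domain of $\phi$.

**Assumption 1.** The loss $\ell$ is convex, decreasing and $C^2$, and $\ell(x)\sim-\ell'(x)\sim e^{-x}$ as $x\to\infty$.

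**Assumption 2.** The potential $\phi$ is definable and $C^2$ on an open convex set $\Omega\subset\mathbb R^d$. Its Hessian is positive definite, and $\|\nabla\phi\|\to\infty$ at every boundary point of $\Omega$.

The last condition is empty if $\Omega=\mathbb R^d$. The map $\nabla\phi$ is a diffeomorphism from $\Omega$ onto an open convex set $\Omega^*$, with inverse $\nabla\phi^*$ (Rockafellar, 1970, Theorem 26.5). The set $\Omega^*$ may be bounded.

**Assumption 3.** Some unit vector $\beta^\star$ in the recession cone $\operatorname{rec}\Omega$ satisfies $M(\beta^\star)>0$.

For $\Omega=\mathbb R^d$ this is linear separability. To state the curvature condition, set
$$G(\beta)=1+\max_{e\in\operatorname{rec}\Omega,\ \|e\|\le1}\langle\nabla\phi(\beta),e\rangle,\qquad \omega(\beta)=\sup\{\|\beta'-\beta\|:\beta'\in\Omega,\ D_\phi(\beta',\beta)\le G(\beta)\}.$$
If $\Omega=\mathbb R^d$, then $G=1+\|\nabla\phi\|$, and $\omega(\beta)$ bounds the radius of the cap of depth one at $\beta$.

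**Assumption 4.** There is $a\in(0,1)$ such that $\omega(\beta)=O(\|\beta\|^{1-a})$ as $\|\beta\|\to\infty$.

We use this through the following consequence of the convexity of $D_\phi(\cdot,\beta)$:
$$\|\beta'-\beta\|\le\omega(\beta)\max\{1,\ D_\phi(\beta',\beta)/G(\beta)\}. \tag{1}$$

**Proposition 1.** *Under Assumptions 1–4, the flow exists for all $t\ge0$, and $L(\beta_t)\to0$. In particular $M(\beta_t)\to\infty$ and $\|\beta_t\|\to\infty$.*

The question is whether $\bar\beta_t=\beta_t/\|\beta_t\|$ converges, and what determines its limit.

## 3 Intuitive construction of the limit

We first introduce the variables used throughout, and then sketch the argument.

**Preliminaries.** Let $\Lambda_i(t)=\int_0^t|\ell'(\langle z_i,\beta_{t'}\rangle)|\,\mathrm dt'$ be the total weight given to the $i$-th point. Let $I$ be the set of indices with $\Lambda_i(\infty)=\infty$, and $J$ its complement. Define the **anchor**
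$$v=\nabla\phi(\beta_0)+\sum_{j\in J}\Lambda_j(\infty)\,z_j .$$
Put $\lambda_i=\Lambda_i$ for $i\in I$ and $\lambda_j=\Lambda_j-\Lambda_j(\infty)$ for $j\in J$. Then
$$\nabla\phi(\beta_t)=v+Z^\top\lambda. \tag{2}$$
Each coordinate of $\lambda$ increases, to $+\infty$ on $I$ and to $0$ on $J$. We call this limit the **corner**.

The sum $\tau=\sum_i\lambda_i$ increases strictly to a limit $\tau_\infty$. If $\int L=\infty$, then $I\ne\emptyset$ and $\tau_\infty=+\infty$. Otherwise $I=\emptyset$ and $\tau_\infty=0$. We use $\tau$ as time, and a dot denotes $\mathrm d/\mathrm d\tau$. "Late" and "eventually" refer to $\tau\to\tau_\infty$.

Since $\dot\lambda_i\le\ell'(M+s_i)/\ell'(M)$, Assumption 1 gives a constant $K$ such that, at late times,
$$\dot\lambda\in\Delta_n,\qquad \dot\lambda_i\le Ke^{-s_i(\beta_\tau)},\qquad M(\beta_\tau)\to\infty. \tag{3}$$
Properties (2) and (3) are all that we use about the dynamics.

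### 3.1 Warm-up: a single data point

If $n=1$, then $\nabla\phi(\beta_t)$ moves along a ray. The trajectory lies on a definable curve, and so it has a limit direction.

If the ray stays in $\Omega^*$, then $\nabla\phi(\beta_t)$ aligns with $z_1$, which leads to the usual max-margin condition. If the ray leaves $\Omega^*$, it does so at $v$, and $\nabla\phi(\beta_t)-v$ is a *negative* multiple of $z_1$. Then $\beta_t$ has the *smallest* margin in its sublevel set of $\phi-\langle v,\cdot\rangle$. This change of sign is the source of the non-convex margin problems.

### 3.2 General data: comparing with definable curves

In general the trajectory is not definable. Consider the energy $E(c)=\phi^*(v+Z^\top c)$. Along any curve $c_\tau\in\mathbb R^n$ whose coordinates sum to $\tau$,
$$\frac{\mathrm d}{\mathrm d\tau}E(c_\tau)=M+\langle s,\dot c_\tau\rangle, \tag{4}$$
where $M$ and $s$ are evaluated at $\nabla\phi^*(v+Z^\top c_\tau)$.

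For the flow, the last term is bounded by (3). A definable curve tending to the corner must eventually increase all its coordinates at a definite speed. For such a curve the last term is large, unless complementary slackness nearly holds.

So, away from nearly critical levels, the energy of the flow crosses definable curves only downwards. We show that this traps it in a thin band, and that the flow is then always close to a nearly critical point. Such points form finitely many small clusters, and the flow must follow one of them.

## 4 Main result: directional convergence and the two horizons

### 4.1 Construction of the second horizon function $g_v$

A definable one-parameter family of convex sets at bounded distance from the origin converges, in the Painlevé–Kuratowski sense, to a closed convex set. Indeed, the distance from a fixed point to these sets is bounded and eventually monotone.

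**First horizon.** If the sets $S_\alpha=\{\phi\le\alpha\}$ are bounded, divide them by $R_\alpha=\sup_{S_\alpha}\|\beta\|$ and let $\alpha\to\infty$. The limit $S_\infty$ is the horizon shape of Pesme et al. (2024). Its gauge is $\phi_\infty(b)=\inf\{r>0:b/r\in S_\infty\}$.

**Second horizon.** Suppose that $\phi-\langle v,\cdot\rangle$ is unbounded below. The convex sets
$$S^v_\alpha=\{\beta\in\Omega:\phi(\beta)-\langle v,\beta\rangle\le-\alpha\}$$
escape to infinity as $\alpha\to\infty$. Divide them by $r_\alpha=\operatorname{dist}(0,S^v_\alpha)$, and let $S^v_\infty$ be the limit. On the cone $\mathcal K_v=\mathbb R_{>0}\,S^v_\infty$, define the **second horizon function**
$$g_v(b)=\sup\{r>0:b/r\in S^v_\infty\}.$$
It is finite and positively homogeneous. It is concave because $S^v_\infty$ is convex.

For $u\in\Omega^*$, $\alpha\ge0$ and $\beta\in S^v_\alpha$, Fenchel's inequality gives $\langle u-v,\beta\rangle\le\phi^*(u)$. Hence, when $v\in\partial\Omega^*$, the cone $\mathcal K_v$ lies in the normal cone of $\overline{\Omega^*}$ at $v$.

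### 4.2 Convergence of the iterates and identification of the limit

**Theorem 2 (Directional convergence).** *Under Assumptions 1–4, for every $\gamma>1-a$ there is a definable curve $b_\tau$ such that*
$$\|\beta_\tau-b_\tau\|=O(\|\beta_\tau\|^\gamma).$$
*Consequently $\bar\beta_t$ converges to a vector $\bar\beta_\infty$. If the structure is polynomially bounded, then $\|\bar\beta_t-\bar\beta_\infty\|=O(\|\beta_t\|^{-\epsilon})$ for some $\epsilon>0$.*

The rate applies in particular to all semialgebraic potentials satisfying the assumptions. When $M(\bar\beta_\infty)>0$, we write $\hat\beta=\bar\beta_\infty/M(\bar\beta_\infty)$.

**Theorem 3 (The two horizons).** *Let Assumptions 1–4 hold.*

*(i) Suppose $\int L=\infty$, as is the case when $\nabla\phi$ is coercive. If the sublevel sets of $\phi$ are bounded and $S_\infty$ contains a vector of positive margin, then $M(\bar\beta_\infty)>0$ and $\hat\beta$ minimises $\phi_\infty$ subject to $M\ge1$.*

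*(ii) Suppose $\int L<\infty$, as is the case when $\nabla\phi$ is bounded. Then $\nabla\phi(\beta_t)\to v\in\partial\Omega^*$, the function $g_v$ is well defined, and $M(\bar\beta_\infty)>0$. Moreover $\hat\beta$ is a KKT point of*
$$\min_{b\in\mathcal K_v}\ g_v(b)\quad\text{subject to}\quad M(b)\ge1 .$$
*Precisely, $\hat\beta\in\mathcal K_v$, and $Z^\top\nu$ is a supergradient of $g_v$ at $\hat\beta$ for some $\nu\ge0$ supported on $\{i:\langle z_i,\hat\beta\rangle=1\}$.*

Part (i) does not say which minimiser is chosen. To answer this, define the tilted regularisation path
$$b^v(m)=\arg\min\{\phi(\beta)-\langle v,\beta\rangle:\ M(\beta)\ge m\}.$$

**Theorem 4 (Selection among ties).** *Let Assumptions 1–4 hold, and let $\kappa_\infty=\liminf_{\|\beta\|\to\infty}\|\beta\|\,\lambda_{\min}(\nabla^2\phi(\beta))$. If $\kappa_\infty>0$, then*
$$\bar\beta_\infty=\lim_{m\to\infty}\frac{b^v(m)}{\|b^v(m)\|}.$$
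*If $\kappa_\infty=\infty$, the same holds with $v$ replaced by $0$. The limit then depends neither on the initialisation nor on the loss.*

**Remark on discrete time.** Consider well-defined mirror descent iterates with step sizes $\gamma_k>0$ and $L(\beta_k)\to0$. Suppose that $\gamma_kL(\beta_k)\|\nabla^2\phi^*(u)\|$ is bounded, uniformly in $k$ and in $u\in[\nabla\phi(\beta_k),\nabla\phi(\beta_{k+1})]$. Interpolate the weights $\Lambda$ linearly. The slacks change by $O(1)$ during each step, so (2) holds and (3) holds almost everywhere. Theorems 2–4 therefore apply, with $\sum_k\gamma_kL(\beta_k)$ in place of $\int L$.

### 4.3 Sharpness of the curvature assumption

For semialgebraic $\phi$, Assumption 4 is equivalent to $\omega(\beta)=o(\|\beta\|)$, because a semialgebraic function that tends to zero does so at a polynomial rate. The $o$ cannot be replaced by $O$.

**Theorem 5.** *There are a loss, a semialgebraic potential on $\mathbb R^3$ and a dataset satisfying Assumptions 1–3, with $\omega(\beta)=O(\|\beta\|)$, for which the flow started at $0$ has no limit direction. The potential has a coercive gradient and a non-degenerate horizon shape.*

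In particular, the uniqueness hypothesis of Pesme et al. (2024) cannot simply be deleted.

## 5 Applications

**A simple criterion.** Suppose that, for large $\|\beta\|$,
$$\lambda_{\min}(\nabla^2\phi(\beta))\ge\|\beta\|^{p-2}/C\quad\text{and}\quad G(\beta)\le C\|\beta\|^q,\qquad\text{with } q<p .$$
Then $D_\phi(\beta',\beta)\ge\|\beta\|^{p-2}\|\beta'-\beta\|^2/C$ whenever $\|\beta'-\beta\|\le\|\beta\|/2$. By convexity, $\omega(\beta)=O(\|\beta\|^{1-(p-q)/2})$, so Assumption 4 holds.

The criterion also applies to spectral potentials $\sum_j\varphi(\sigma_j(\beta))$, where $\beta$ is a matrix with singular values $\sigma_j$ and $\varphi$ is smooth and even. By the Daleckii–Krein formula, the eigenvalues of the Hessian are divided differences of $\varphi'$. They are therefore at least $\min_{|x|\le\|\beta\|}\varphi''(x)$. For vectors, read $\sigma_j=|\beta_j|$, so that $\|\beta\|_*=\sum_j\sigma_j$ is the $\ell_1$-norm.

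**Entropies.** The negative entropy on the orthant and the von Neumann entropy on positive definite matrices satisfy the criterion with $p=1$ and any $q\in(0,1)$. So do the vector and spectral hyperbolic entropies (Ghai et al., 2020), given by $\varphi(x)=x\operatorname{arcsinh}x-\sqrt{1+x^2}$. For these,
$$\frac{\phi(mb)}{m}=(\log 2m-1)\|b\|_*+\sum_j\sigma_j(b)\log\sigma_j(b)+O(1/m)$$
uniformly in $b$. By Theorem 4, $\hat\beta$ minimises
$$\sum_j\sigma_j(b)\log\sigma_j(b)-\langle v,b\rangle$$
among the minimisers of $\|b\|_*$ subject to $M(b)\ge1$.

The tilt is needed. For the single point $z_1=(1,1)$ and $u=\nabla\phi(\beta_0)$, the limit is proportional to $(e^{u_1},e^{u_2})$.

**A degenerate horizon.** The potential $\beta_1^2+(1+\beta_2^2)^{5/4}$ has a segment as its horizon shape. It satisfies the criterion with $p=2$ and $q=3/2$, and it has $\kappa_\infty=\infty$. Its flow therefore has the same limit direction as the regularisation path.

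**Deep potentials.** Let $p=2/k$ with $k\ge3$. Let $\varphi'$ be the inverse of
$$u\mapsto(1-u)^{-1/(1-p)}-(1+u)^{-1/(1-p)}\quad\text{on }(-1,1).$$
Up to scaling, this is the potential of depth-$k$ diagonal networks (Woodworth et al., 2020). It is semialgebraic, and its vector and spectral versions satisfy the criterion with $q=0$.

Since $\varphi(x)=|x|-|x|^p/p+o(|x|^p)$, we have, locally uniformly in $b$ as $r\to\infty$,
$$\phi(rb)-\langle v,rb\rangle=r\big(\|b\|_*-\langle v,b\rangle\big)-\frac{r^p}{p}\Big(\sum_j\sigma_j(b)^p+o(1)\Big).$$
The first bracket is non-negative, and so
$$\mathcal K_v=\{b\ne0:\langle v,b\rangle=\|b\|_*\},\qquad g_v(b)\propto\Big(\sum_j\sigma_j(b)^{2/k}\Big)^{k/2}.$$
This resolves the discrepancy described in the introduction. The first horizon only supplies a face of the $\ell_1$-ball. On that face, the second horizon is the $\ell_{2/k}$ quasi-norm.

For matrices, $\mathcal K_v$ fixes the singular subspaces, and these need not be optimised. Take one data point $z_1$ and any unit rank-one matrix $B$ with $\langle z_1,B\rangle>0$. If $\nabla\phi(\beta_0)=B-\epsilon z_1$ with $\epsilon$ small, then $v=B$ and $\bar\beta_\infty=B$. Thus every separating rank-one direction is a limit.

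## 6 Conclusion and limitations

Under one curvature condition, mirror flow with a definable potential converges in direction. Ties, degenerate horizons, restricted domains and bounded gradients are all allowed. The integrability of the loss decides whether the limit is described by a convex or a concave margin problem.

**Extensions and open problems.** Assumption 4 excludes the log-barrier and very anisotropic potentials. It also excludes the hyperbolic cosine, which Pesme et al. (2024) treat under uniqueness. The loss in Theorem 5 is not definable, and we do not know whether Assumption 4 can be dropped for the exponential or logistic loss. Finally, the anchor $v$ depends on the whole trajectory, and we have no closed form for it.

---

**Organisation of the Appendix.** Appendix A proves Proposition 1, and Appendix B proves Theorem 2. Theorems 3 and 4 are proved in Appendix C, and Theorem 5 in Appendix D.

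## A Proof of the basic properties of the flow

The argument is standard. In the variable $u=\nabla\phi(\beta)$, (MF) is a locally Lipschitz equation on $\Omega^*$. The loss is non-increasing along it, and convexity gives $\frac{\mathrm d}{\mathrm dt}D_\phi(b,\beta_t)\le L(b)-L(\beta_t)$ for $b\in\Omega$. Hence
$$tL(\beta_t)+D_\phi(b,\beta_t)\le tL(b)+D_\phi(b,\beta_0).$$

On a bounded time interval, this inequality, (1) and Assumption 4 bound $\beta_t$. The margins are bounded below, so $\dot u$ and $u$ are bounded as well. By Assumption 2, $\beta_t$ stays in a compact subset of $\Omega$, and the solution is global.

Finally take $b=\beta_0+r\beta^\star$, divide by $t$, and let $t\to\infty$ and then $r\to\infty$. This gives $L(\beta_t)\to0$. ∎

## B Proof of directional convergence

### B.1 Tools and notations

We use the following facts. For the first two, see van den Dries (1998).

- **Monotonicity and cell decomposition.** A definable function of one variable is piecewise $C^1$ and monotone, with finitely many pieces. This also holds in elementary extensions. Over late times, a definable subset of the $(\tau,y)$-plane is a finite union of graphs of continuous definable functions and of open bands between them. A given definable function is $C^1$ on the bands of such a decomposition.
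- **Definable choice and curve selection.** One can choose a point definably in each member of a definable family of non-empty sets. In particular, a definable set that accumulates at a point of $[-\infty,\infty]^k$ contains a definable curve converging to it.
- **Definability of traces** (Marker and Steinhorn, 1994). If $\mathbb K$ is an elementary extension of our structure on $\mathbb R$ and $W\subset\mathbb K^k$ is definable in $\mathbb K$, then $W\cap\mathbb R^k$ is definable.

The exponents $\theta,\eta,\mu$ below are positive rationals, so the corresponding powers are definable.

For $c\in\mathbb R^n$ with $v+Z^\top c\in\Omega^*$, let $\beta(c)=\nabla\phi^*(v+Z^\top c)$. Write $M(c)$, $s(c)$ and $R(c)$ for its margin, slacks and norm, and set
$$\tau(c)=\sum_ic_i,\qquad T=1+|\tau|,\qquad \rho(c)=\frac{E(c)}{T},\qquad \delta(c)=\sum_is_i(c)\,|c_i| .$$

For $\varepsilon\in(0,1]$, let $X_\varepsilon$ be the set of such $c$ with $c_i\ge1/\varepsilon$ on $I$ and $-\varepsilon\le c_j\le0$ on $J$. Put $X=X_1$. The trajectory $\lambda_\tau$ eventually lies in each $X_\varepsilon$.

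If $I=\emptyset$, then $v\notin\Omega^*$, because $\nabla\phi(\beta_t)\to v$ while $\beta_t$ diverges. So in both regimes $\tau(c)<\tau_\infty$ on $X$. A *corner curve* is a definable curve in $X$ converging to the corner. We parametrise it by $\tau$.

We have $\nabla E=M\mathbf 1+s$, which gives (4). Since $D_\phi(\beta',\beta)=D_{\phi^*}(\nabla\phi(\beta),\nabla\phi(\beta'))$, it also gives
$$D_\phi(\beta(e),\beta(c))=E(c)-E(e)+\langle s(e),e-c\rangle\qquad\text{if }\tau(c)=\tau(e). \tag{5}$$
Let $h(\tau)=E(\lambda_\tau)$ and $C_0=nK$. By (3) and (4), at almost every late time,
$$\dot h\le M(\lambda_\tau)+C_0. \tag{6}$$

### B.2 Three lemmas

**Lemma 1.** *On $X$ we have $\|c\|_1\le CT$ and $G(\beta(c))\ge T/C$. Moreover $\rho\to\infty$ if and only if $R\to\infty$. There is an integer $A$ such that, for large $\rho$,*
$$\rho\le CR\qquad\text{and}\qquad1+R+\max_is_i\le\rho^A .$$

*Proof.* The negative coordinates of $c$ are at least $-1$, so $\|c\|_1\le|\tau|+2n$. Let $u=v+Z^\top c$ and $\beta=\beta(c)$. Then $\langle u,\beta^\star\rangle\ge M(\beta^\star)T-C$. Together with $G\ge1$, this gives $G\ge T/C$.

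Next,
$$E(c)=D_\phi(\beta_0,\beta)+\langle u,\beta_0\rangle-\phi(\beta_0)=D_\phi(\beta_0,\beta)+O(T).$$
We have $D_\phi(\beta_0,\beta)\le\langle u-\nabla\phi(\beta_0),\beta-\beta_0\rangle\le CT(1+R)$. For large $R$, inequality (1) gives $D_\phi(\beta_0,\beta)\ge TR^a/C$. Thus $R^a/C-C\le\rho\le C(1+R)$. Since $s_i\le CR$, any integer $A>1/a$ works. ∎

In particular $h/T\to\infty$. Call $c\in X$ **$\theta$-critical** if $\rho(c)\ge1$ and $\delta(c)\le T\rho(c)^\theta$.

**Lemma 2 (Critical points form few clusters).** *Fix $\theta$. For large $r$ and any $\tau$, consider the $\theta$-critical points with $\tau(c)=\tau$ and $r/2\le\rho(c)\le2r$. They are covered by a fixed finite number of classes, depending definably on $(\tau,r)$, such that any $c,e$ in one class satisfy*
$$|E(c)-E(e)|+D_\phi(\beta(e),\beta(c))\le CTr^{2\theta}.$$

*Proof.* For large $r$, each $|c_i|/T$ lies in $[0,r^{-A}]$ or in one of the intervals $[r^{-j\theta},r^{-(j-1)\theta}]$ with $0\le j\le\lceil A/\theta\rceil$. A class is given by a choice of one interval for each $i$.

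Let $c,e$ belong to one class. If the $i$-th interval is $[0,r^{-A}]$, then $s_i(e)|c_i-e_i|\le CT$ by Lemma 1. Otherwise $|c_i-e_i|\le r^\theta|e_i|$. Hence $|\langle s(e),e-c\rangle|\le CTr^{2\theta}$.

Since $D_\phi\ge0$, identity (5) gives $E(e)-E(c)\le CTr^{2\theta}$. Exchanging $c$ and $e$ bounds $|E(c)-E(e)|$, and then (5) bounds $D_\phi$. ∎

A *clock* is a definable function $N(\tau)$ with $N\ge1$ and $\dot N>0$ at late times, and with $N\to\infty$ if $I\ne\emptyset$. Given a clock and $\eta$, define
$$\pi(\tau,y)=\begin{cases}\dot N\,y/(4N)&\text{if }y\ge\sqrt N,\\ \dot N\,|y|\,N^{-1-\eta}&\text{otherwise.}\end{cases}$$
We apply $\pi$ to vectors coordinate by coordinate.

**Lemma 3 (Minimal speed).**

*(a) Let $y(\tau)$ be locally Lipschitz, with either $y\ge\sqrt N$ eventually or $y<\sqrt N$ eventually. Assume one of the following:*

1. *$N\to\infty$ and $y\to+\infty$;*
2. *$y\le0$ and $y\to0$;*
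3. *$N\to\infty$, $y\to y_\infty\in\mathbb R$ and $y\le y_\infty-N^{-\eta/2}$.*

*Then $\dot y\ge\pi(\tau,y)$ on a set of positive measure beyond any given time. In particular, every corner curve satisfies $\dot c\ge\pi(\tau,c)$ eventually.*

*(b) If $c\in X$, $\tau=\tau(c)$ is late and $\langle s(c),\pi(\tau,c)\rangle\le B\dot N$, then $\delta(c)\le C(1+B)\,N\,(1+R)^{2\eta}$.*

*Proof.* (a) Suppose that $\dot y<\pi(\tau,y)$ at almost every late time. If $y\ge\sqrt N$, we are in case 1, and integration gives $y=O(N^{1/4})$. This is impossible.

Otherwise $\dot y<|y|\dot NN^{-1-\eta}$, and $\dot NN^{-1-\eta}$ is integrable. In case 1, $\log y$ is then bounded above. In case 2, the strict inequality prevents $y$ from vanishing identically, and Grönwall's inequality keeps $|y|$ away from $0$. In case 3, $y_\infty-y=O(N^{-\eta})$. Each conclusion contradicts the hypothesis.

For definable $y$, an inequality that holds at arbitrarily late times holds eventually.

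(b) If $c_i\ge\sqrt N$, then $s_ic_i\le4BN$. Otherwise $|c_i|\le\sqrt N$, so
$$s_i|c_i|\le\min\{BN^{1+\eta},\,CR\sqrt N\}.$$
Use the first bound if $N\le R^2$, and the second if $N>R^2$. ∎

### B.3 The energy is trapped in a definable band

**Proposition 2.** *For every $\theta<1/2$ there is a definable function $w$ such that $w/T\to\infty$ and, eventually, $|h-w|\le CT(w/T)^{2\theta}$.*

*Proof.* Use the clock $N=\tau+2$, and choose $\eta$ with $2A\eta<\theta$. Let
$$V=\{(\tau(c),E(c)):c\text{ is }\theta\text{-critical}\},\qquad O=\{(\tau,y):\tau\text{ late},\ y\ge\rho_0T\}\setminus V .$$
By Lemmas 1 and 3(b), we can fix $\rho_0$ so large that
$$c\in X\text{ and }(\tau(c),E(c))\in O\quad\Longrightarrow\quad\langle s(c),\pi(\tau(c),c)\rangle>C_0+1. \tag{7}$$

**Step 1: if $w$ is definable with graph in $O$, then $h-w$ eventually has a constant non-zero sign.**

Consider the definable set of $c\in X$ with
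$$E(c)=w(\tau(c))\quad\text{and}\quad\dot w(\tau(c))\le M(c)+C_0+1 .$$
By (4), a corner curve in this set would satisfy $\langle s,\dot c\rangle\le C_0+1$. This contradicts Lemma 3(a) and (7). By curve selection, the set misses some $X_\varepsilon$.

So $\dot w>M(\lambda_\tau)+C_0+1$ at every late zero of $h-w$. By (6) and continuity, $h-w$ is strictly decreasing near each such zero. Hence there is at most one.

In Steps 2 and 3 we assume that the graph $\Gamma$ of $h$ eventually lies in $O$, and we derive a contradiction.

**Step 2: a definable lift of $\Gamma$.**

The graph of any definable function is eventually inside $O$ or eventually outside it. In both cases $\Gamma$ eventually misses it. By cell decomposition, *every definable subset of the plane eventually contains $\Gamma$ or eventually misses it*. Also, every definable function defined along $\Gamma$ is $C^1$ on an open band containing a tail of $\Gamma$, and has a limit in $[-\infty,\infty]$ along $\Gamma$.

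We construct a definable map $c(\tau,y)\in X$ on such a band, satisfying $\tau(c)=\tau$ and $E(c)=y$, with two further properties:

- **(L1)** $M(c(\tau,h(\tau)))\ge M(\lambda_\tau)-1$ eventually.
- **(L2)** Each coordinate of $c(\tau,h(\tau))$ satisfies one of the conditions 1–3 of Lemma 3(a).

By Lemma 1, $M$ is bounded on each fibre $\{c\in X_\varepsilon:\tau(c)=\tau,\ E(c)=y\}$. In each non-empty fibre, choose definably a point $c(\tau,y,\varepsilon)$ at which $M$ is within $1$ of its supremum. For fixed $\varepsilon$, this point is defined along a tail of $\Gamma$. Let $l_i(\varepsilon)$ be the limit of its $i$-th coordinate along $\Gamma$. It lies in $[1/\varepsilon,\infty]$ if $i\in I$, and in $[-\varepsilon,0]$ if $i\in J$.

Let $\mathbb K$ be the field of germs along $\Gamma$ of definable functions of $(\tau,y)$. By the italicised property and definable choice, $\mathbb K$ is an elementary extension of our structure. A formula holds for germs exactly when it holds at all late points of $\Gamma$.

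The maps $\varepsilon\mapsto c_i(\varepsilon):=c_i(\tau,y,\varepsilon)$ are definable in $\mathbb K$. Applying definability of traces to $\{(\varepsilon,x):c_i(\varepsilon)>x\}$ shows that $l_i$ is definable. Hence there is an interval $(0,\varepsilon_1)$ on which each $l_i$ is either identically equal to its corner value, or finite, continuous and strictly decreasing. In the second case we call $i$ *slow*. If $I=\emptyset$, no index is slow, since $|c_i|\le|\tau|\to0$.

By monotonicity in $\mathbb K$, the maps $c_i$ are continuous and monotone between finitely many points. So we can choose reals $0<\varepsilon_2<\varepsilon_3<\varepsilon_1$ such that they are all continuous and monotone on $[\varepsilon_2,\varepsilon_3]\subset\mathbb K$. Let $\varepsilon^*\in\mathbb K$ be the least element of this interval satisfying
$$c_i(\varepsilon^*)\le l_i(\varepsilon_2)-N^{-\eta/2}\qquad\text{for all slow }i .$$
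If a slow index exists, then $N\to\infty$. So every real $\varepsilon\in(\varepsilon_2,\varepsilon_3]$ satisfies these inequalities. Therefore $\varepsilon^*$ exists, and it tends to $\varepsilon_2$ along $\Gamma$.

For each such real $\varepsilon$, the germ $c_i(\varepsilon^*)$ lies between $c_i(\varepsilon_2)$ and $c_i(\varepsilon)$. Letting $\varepsilon\downarrow\varepsilon_2$ shows that it tends to $l_i(\varepsilon_2)$, for every $i$.

Set $c(\tau,y)=c(\tau,y,\varepsilon^*(\tau,y))$. The slow coordinates satisfy condition 3, and the others satisfy condition 1 or 2. This is (L2). Property (L1) holds because $\lambda_\tau\in X_{\varepsilon_2}\subset X_{\varepsilon^*}$ eventually.

**Step 3: the contradiction.**

Let $F(\tau,y)=M(c(\tau,y))+C_0+1$. By (6) and (L1), $\dot h\le F$ almost everywhere on a tail of $\Gamma$. Call a slope $\sigma$ *$i$-admissible* at $(\tau,y)$ if
$$\partial_\tau c_i+\sigma\,\partial_yc_i\ge\pi(\tau,c_i).$$
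By (L2) and Lemma 3(a), there are arbitrarily late points of $\Gamma$ at which $\dot h$ is $i$-admissible and $\dot h\le F$. At those points,
$$\partial_yc_i\le0\qquad\text{or}\qquad F\text{ is }i\text{-admissible}. \tag{8}$$
Condition (8) is definable. So it holds on a tail of $\Gamma$, for all $i$ at once.

By curve selection there is a definable function $w$ with the following properties. Its graph lies in $O$ and in the band where $c$ is $C^1$. Along it, (8) holds, and the coordinates of $c$ have the same limits and satisfy the same conditions 1–3 as along $\Gamma$.

By Lemma 3(a) and definability, $\dot w$ is eventually $i$-admissible for all $i$. The same is true of $\sigma=\min\{\dot w,F\}$. Indeed, if $\partial_yc_i\le0$, lowering the slope preserves admissibility. Otherwise both $\dot w$ and $F$ are admissible.

Put $\xi=\partial_\tau c+\sigma\,\partial_yc$. Differentiating the identities $\tau(c)=\tau$ and $E(c)=y$ gives $\sum_i\xi_i=1$ and $\sigma=M+\langle s,\xi\rangle$. Therefore
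$$\langle s,\pi(\tau,c)\rangle\le\langle s,\xi\rangle=\sigma-M\le C_0+1,$$
which contradicts (7).

**Step 4: conclusion.**

We have shown that $\Gamma$ does not eventually lie in $O$. Since $h/T\to\infty$, it meets $V$ at arbitrarily late times. The late slices $V_\tau$ have a fixed finite number of connected components, with definable endpoints. One of them, with endpoints $w_-\le w_+$, contains $h(\tau)$ at arbitrarily late times.

Suppose $[y,y+l]\subset V_\tau$, with $l\le y$ and $y/T$ large. By Lemma 2, this interval is covered by a bounded number of sets of diameter at most $CT(y/T)^{2\theta}$. So $l\le CT(y/T)^{2\theta}$, which is $o(y)$.

Apply this inside $[h/2,h]$ and inside $[h,2h]$, at the times when the component contains $h$. At these times,
$$w_-/T\to\infty\qquad\text{and}\qquad w_+-w_-\le CT(w_-/T)^{2\theta}.$$
By definability, both statements hold along all late times.

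As the component is maximal, we can choose definable $w'_-\in[w_--1,w_-]$ and $w'_+\in[w_+,w_++1]$ with graphs in $O$. The function $h$ lies between them at arbitrarily late times. By Step 1, it does so at all late times. Take $w=w_-$. ∎

### B.4 The flow stays close to critical points

**Proposition 3.** *Fix $\theta<1$ and $\varepsilon\in(0,1]$. There is a definable function $r(\tau)\sim h/T$ with the following property. At every late time $\tau$, some $\theta$-critical point $e\in X_\varepsilon$ satisfies*
$$\tau(e)=\tau,\qquad r/2\le\rho(e)\le2r,\qquad D_\phi(\beta(e),\beta_\tau)\le Tr^\theta .$$

*Proof.* Let $\mu=\theta/2$. Proposition 2, applied with a smaller exponent, gives a definable $w$ such that $r=w/T\to\infty$ and, eventually,
$$|h-w|\le N:=Tr^\mu .$$
We have $N\to\infty$ and $\dot N\to\infty$. Indeed, either $\tau\to\infty$ and $N/\tau\to\infty$, or $N$ blows up in finite time. We use the clock $N$, and choose $\eta$ with $2A\eta<\mu$. Define
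$$Y=\{c\in X:|E(c)-w|\le N\},\qquad Y_0=\{c\in Y:\dot w-M(c)\le5\dot N\},$$
where $w$ and $N$ are evaluated at $\tau(c)$. On $Y$ we have $\rho\sim r$.

**The flow has always visited $Y_0$ recently.** Given a late time $\tau'$, define $\tau''$ by $N(\tau'')=N(\tau')/2$. By (6),
$$\int_{\tau''}^{\tau'}\big(\dot w-M(\lambda_\tau)\big)\,\mathrm d\tau\le\tfrac32N(\tau')+C_0(\tau'-\tau'')=(3+o(1))\int_{\tau''}^{\tau'}\dot N\,\mathrm d\tau .$$
So $\lambda_\tau\in Y_0$ for some $\tau\in[\tau'',\tau']$. Moreover $\lambda_\tau\le\lambda_{\tau'}$ in every coordinate.

**Selecting a curve of counterexamples.** Call $c'\in Y$ *bad* if no point $e$ has the stated properties when $(\tau,\beta_\tau)$ is replaced by $(\tau(c'),\beta(c'))$. This is a definable condition.

Suppose that $\lambda_{\tau'}$ is bad at arbitrarily late times. Consider the definable set of pairs $(c,c')\in Y_0\times Y$ such that
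$$c\le c',\qquad N(\tau(c'))\le2N(\tau(c)),\qquad c'\text{ is bad}.$$
By the previous paragraph, it accumulates at the corner. Curve selection gives a corner curve $c_\tau\in Y_0$ with partners $c'_\tau$. Put $\tau'=\tau(c'_\tau)\ge\tau$ and $e=c_{\tau'}$. We show that this point $e$ contradicts the badness of $c'_\tau$.

**The point $e$ is critical.** Since $|E(c_\tau)-w|\le N$ and $N\to\infty$, l'Hôpital's rule for definable functions gives $\frac{\mathrm d}{\mathrm d\tau}E(c_\tau)\le\dot w+2\dot N$ eventually. By (4) and the definition of $Y_0$, we get $\langle s,\dot c\rangle\le7\dot N$ along the curve. Lemmas 3 and 1 then give, at time $\tau'$,
$$\delta(e)\le CNr^{2A\eta}=o(Tr^\theta).$$
So at late times $e$ is $\theta$-critical. It also lies in $X_\varepsilon$, and $\rho(e)\sim r$.

**The point $e$ is close to $c'_\tau$.** By (5) and $c'_\tau\ge c_\tau$,
$$D_\phi(\beta(e),\beta(c'_\tau))\le2N(\tau')+\sum_{i\in I}s_i(e)\,e_i+\sum_{j\in J}s_j(e)\,|c_{\tau,j}| .$$
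Fix an integer $k\ge A/\mu$, so that $s_j(e)\le CN(\tau')^k$. For $j\in J$, the definable function $N(\tau)^k|c_{\tau,j}|$ is eventually bounded or eventually increasing. Recall that $N(\tau')\le2N(\tau)$. In the first case the $j$-th term is therefore bounded. In the second case $|c_{\tau,j}|\le2^k|e_j|$.

The right-hand side is thus at most $2N(\tau')+C+C\delta(e)=o(Tr^\theta)$. So $c'_\tau$ is not bad, a contradiction. ∎

### B.5 Proof of Theorem 2

It suffices to treat rational $\gamma\in(1-a,1)$. Choose $\theta$ with $1-a+2\theta\le\gamma$, and let $r$ and $e$ be given by Proposition 3 with $\varepsilon=1$. By (1) and Lemma 1,
$$\|\beta(e)-\beta_\tau\|\le C\|\beta_\tau\|^{1-a+\theta}. \tag{9}$$
In particular $\|\beta(e)\|\sim\|\beta_\tau\|$.

Apply Lemma 2 with $r=r(\tau)$. Each class is eventually empty or eventually non-empty. In each non-empty class choose a point definably, and let $b^j_\tau$ be its image under $c\mapsto\beta(c)$. If $e$ belongs to class $j$, then Lemma 2 and (1) give $\|b^j_\tau-\beta(e)\|\le C\|\beta_\tau\|^\gamma$.

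So at late times $\beta_\tau$ lies in one of finitely many closed balls, with centres $b^j_\tau$ and radii $C\|b^j_\tau\|^\gamma$. We may discard the centres that remain bounded.

By definability, whether two of these balls meet is eventually independent of $\tau$. Group the balls according to the connected components of their intersection graph. The set of times at which $\beta_\tau$ lies in a given group is closed. These sets are disjoint and cover an interval of late times, so $\beta_\tau$ eventually stays in a single group.

Since $\gamma<1$, all centres in this group have equivalent norms, and the union of its balls has diameter $O(\|\beta_\tau\|^\gamma)$. Any one of its centres can serve as $b_\tau$.

The bounded definable curve $b_\tau/\|b_\tau\|$ converges. In a polynomially bounded structure it does so at a rate that is a power of $1/\|b_\tau\|$. The remaining claims follow because $\|\bar\beta_\tau-b_\tau/\|b_\tau\|\|=O(\|\beta_\tau\|^{\gamma-1})$. ∎

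## C Proofs on the identification of the limit

### C.1 Proof of Theorem 3

Call $i$ a support index if $\langle z_i,\bar\beta_\infty\rangle=M(\bar\beta_\infty)$. For any other index, Theorem 2 gives $s_i(\beta_\tau)\ge\|\beta_\tau\|/C$ eventually. So $\dot\lambda_i\to0$ by (3), and hence $\lambda_i/\tau\to0$ in both regimes.

It follows that every limit point $q$ of $q_\tau=\lambda_\tau/\tau$ lies in $\Delta_n$ and is carried by the support indices. In particular $\langle Z^\top q,\bar\beta_\infty\rangle=M(\bar\beta_\infty)$. As in Pesme et al. (2024), we now pass to the limit in the supporting hyperplanes of the sublevel sets.

**(i)** Let $\alpha=\phi(\beta_\tau)$, which tends to $\infty$. Along a subsequence, $q_\tau\to q$ and $\beta_\tau/R_\alpha\to\kappa\bar\beta_\infty\in S_\infty$ for some $\kappa\ge0$.

By convexity, $\langle\nabla\phi(\beta_\tau),\beta-\beta_\tau\rangle\le0$ for $\beta\in S_\alpha$. By (2), $\nabla\phi(\beta_\tau)/\tau\to Z^\top q$. So for every $b\in S_\infty$,
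$$M(b)\le\langle Z^\top q,b\rangle\le\langle Z^\top q,\kappa\bar\beta_\infty\rangle=M(\kappa\bar\beta_\infty).$$
Thus $\kappa\bar\beta_\infty$ maximises $M$ on $S_\infty$, and the maximum is positive. The claim follows by homogeneity.

**(ii)** Here $\tau<0$, and $u_\tau=\nabla\phi(\beta_\tau)$ converges to $v\notin\Omega^*$. So $v\in\partial\Omega^*$.

*The margin is positive.* Monotonicity of $\nabla\phi$ gives $\langle u-v,\bar\beta_\infty\rangle\le0$ for all $u\in\Omega^*$. Also $\bar\beta_\infty\in\operatorname{rec}\Omega$. With $R=\|\beta_\tau\|$, integrating along the ray gives
$$D_\phi(\beta_\tau+R\bar\beta_\infty,\beta_\tau)\le R\,\langle v-u_\tau,\bar\beta_\infty\rangle=R\sum_i|\lambda_i|\,\langle z_i,\bar\beta_\infty\rangle .$$
We know that $M(\bar\beta_\infty)\ge0$. If it equals $0$, only non-support indices contribute to the sum.

There are arbitrarily late times at which $\|\beta_\tau\|$ is minimal over all later times. At such times, (3) bounds the right-hand side by $CRe^{-R/C}\le1$. Then $\omega(\beta_\tau)\ge R$, which contradicts Assumption 4.

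*The function $g_v$ is defined.* Let $\psi=\phi-\langle v,\cdot\rangle$. Since $\lambda_\tau\le0$ and $Z\beta_\tau\ge0$ at late times,
$$\psi(\beta_\tau)=\langle\lambda_\tau,Z\beta_\tau\rangle-h(\tau)\le-h(\tau)\to-\infty .$$

*The KKT conditions.* Let $\alpha=-\psi(\beta_\tau)$. We have $\nabla\psi(\beta_\tau)=\tau Z^\top q_\tau$ with $\tau<0$ and $q_\tau\in\Delta_n$. By convexity,
$$\langle Z^\top q_\tau,\beta\rangle\ge\langle Z^\top q_\tau,\beta_\tau\rangle\ge M(\beta_\tau)\qquad\text{for }\beta\in S^v_\alpha .$$
Hence $M(\beta_\tau)/C\le r_\alpha\le\|\beta_\tau\|$. Along a subsequence, $q_\tau\to q$ and $\beta_\tau/r_\alpha\to\kappa\hat\beta\in S^v_\infty$ with $\kappa\in(0,\infty)$.

Since $\langle Z^\top q,\hat\beta\rangle=1$, we get $\langle Z^\top q,b\rangle\ge\kappa$ on $S^v_\infty$ in the limit. With $\nu=q/\kappa$, this says that $g_v(b)\le\langle Z^\top\nu,b\rangle$ on $\mathcal K_v$. Equality holds at $\hat\beta$, because $g_v(\hat\beta)\ge1/\kappa$. So $Z^\top\nu$ is a supergradient of $g_v$ at $\hat\beta$. ∎

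### C.2 Proof of Theorem 4

Fix a finite $\kappa\in(0,\kappa_\infty)$, and let $v'\in\{v,0\}$. Integrating the Hessian bound shows that $\phi$ is superlinear. So $b^{v'}(m)$ exists, and it lies in $\Omega$ by Assumptions 2 and 3. It is unique, definable in $m$, and bounded when $m$ is bounded above. In particular it has a limit direction as $m\to\infty$.

Take $e\in X_\varepsilon$ from Proposition 3, with $\theta<a$. Put $\beta=\beta(e)$, $R=\|\beta\|$ and $b=b^{v'}(M(\beta))$. Since $\beta$ is feasible for the problem defining $b$,
$$0\ge D_\phi(b,\beta)+\langle v-v',b-\beta\rangle+\sum_ie_i\langle z_i,b-\beta\rangle .$$
For $i\in I$ we have $e_i\ge0$ and $\langle z_i,b-\beta\rangle\ge-s_i(e)$. For $j\in J$ we have $|e_j|\le\varepsilon$. Therefore
$$D_\phi(b,\beta)\le\delta(e)+B\|b-\beta\|,\qquad B=\|v-v'\|+\varepsilon\sum_j\|z_j\| .$$

Fix $\zeta\in(0,1/2)$, and suppose that $\|b-\beta\|\ge\zeta R$ at a late time. We cannot have $D_\phi(b,\beta)\le2\delta(e)$, since (1) would then give $\|b-\beta\|\le CR^{1-a+\theta}$. So $D_\phi(b,\beta)\le2B\|b-\beta\|$.

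Let $b'$ be the point of the segment $[\beta,b]$ at distance $\zeta R$ from $\beta$. Convexity and the Hessian bound give
$$2B\ge\frac{D_\phi(b,\beta)}{\|b-\beta\|}\ge\frac{D_\phi(b',\beta)}{\zeta R}\ge\frac{\kappa\zeta}{3}.$$
If $v'=v$, this is false once $\varepsilon$ is chosen small enough. If $\kappa_\infty=\infty$ and $v'=0$, it is false once $\kappa$ is chosen large enough.

So $\|b-\beta\|<\zeta R$ at all late times. This forces $\|b\|\to\infty$, and hence $M(\beta)\to\infty$. By (9), the limit direction of the path is within $2\zeta$ of $\bar\beta_\infty$. Since $\zeta$ is arbitrary, the two coincide. ∎

## D Proof of sharpness

**The potential.** Write $\beta=(p,\zeta)$ with $p=(x,y)\in\mathbb R^2$, and put $r=\sqrt{1+\|p\|^2}$. Let $\vartheta(t)=t/(1+t^2)$ and
$$k(p)=x\,\vartheta\big(x(y-x-\log2)\big).$$
Then $|k|\le r/2$ and $\|\nabla^2k\|\le Cr^3$. For a small $\epsilon>0$, set $\alpha=\epsilon r^{-4}$, $\xi=\zeta-k(p)$, and
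$$f_1=\tfrac12\|p\|^2+\alpha\xi^2,\qquad f_2=\tfrac14\|p\|^2+\tfrac1{16}\zeta^2-2 .$$

Take a direction $(p',\zeta')$, and let $\xi'=\zeta'-\langle\nabla k,p'\rangle$. The second derivative of $f_1$ in this direction is
$$\|p'\|^2+2\alpha\xi'^2+4\xi\xi'\langle\nabla\alpha,p'\rangle+\xi^2\,\nabla^2\alpha[p',p']-2\alpha\xi\,\nabla^2k[p',p'] .$$
On $\{|\zeta|\le10r\}$ we have $|\xi|\le11r$. Young's inequality bounds the expression there from below by $(1-C\epsilon)\|p'\|^2+\alpha\xi'^2$. So, for small $\epsilon$, $\nabla^2f_1$ is positive definite on this set. Also $f_1-f_2>1$ for $|\zeta|\le r$, and $f_1-f_2<-1$ for $|\zeta|\ge10r$.

Let $\chi(t)=|t|$ for $|t|\ge1$, and $\chi(t)=(3+6t^2-t^4)/8$ otherwise. This function is convex and $C^2$. Define
$$\phi=\tfrac12\big(f_1+f_2+\chi(f_1-f_2)\big).$$
The Hessian of $\phi$ is a convex combination of $\nabla^2f_1$ and $\nabla^2f_2$, plus a positive semidefinite term. The weight of $\nabla^2f_1$ vanishes for $|\zeta|\ge10r$. So $\phi$ is semialgebraic and satisfies Assumption 2. Moreover
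$$\phi=\max\big\{\tfrac12\|p\|^2,\ \tfrac14\|p\|^2+\tfrac1{16}\zeta^2\big\}+O(1),$$
which is a squared norm up to a bounded error. Hence the horizon shape is non-degenerate, $\|\nabla\phi(\beta)\|\asymp\|\beta\|$ at infinity, and $\omega(\beta)=O(\|\beta\|)$.

**The loss and the data.** Let $f(x)=\sin x/\sqrt{1+x^2}$ and $H(x)=e^x(1+f(x)/10)$. Since $|f|+2|f'|+|f''|<10$, both $H'$ and $H''$ are positive, and $H'(x)\sim e^x$. So
$$\ell(x)=\int_x^\infty\frac{\mathrm dx'}{H'(x')}$$
satisfies Assumption 1. Take $z_1=(1,0,0)$ and $z_2=z_3=(0,1,0)$.

**The trajectory.** The surface $\zeta=k(p)$ contains $0$. Near it $\phi=f_1$, so on it $\nabla\phi=(p,0)$. The flow from $0$ is therefore $\beta_t=(p_t,k(p_t))$, where
$$\frac{\mathrm dx}{\mathrm dt}=-\ell'(x),\qquad\frac{\mathrm dy}{\mathrm dt}=-2\ell'(y).$$
This integrates to $H(x_t)=1+t$ and $H(y_t)=1+2t$. Taking logarithms gives
$$x_t\,(y_t-x_t-\log2)=\tfrac1{10}\big(\sin x_t-\sin(x_t+\log2)\big)+o(1).$$
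Since $x_t\to\infty$ continuously, the ratio $\zeta_t/x_t$ has no limit. As $x_t/\|\beta_t\|$ stays away from $0$ at late times, $\bar\beta_t$ does not converge. ∎
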